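\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\ii}{\mathrm{i}}

\title{The largest load in unbalanced allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocate $m$ balls to $n$ bins by sending each ball to the fullest of $d$ randomly sampled bins, where $d\ge2$ is fixed. We find the asymptotic distribution of the largest load as $m,n\to\infty$ at any relative rate. It agrees with that of the maximum of $n$ independent samples from the solution of the associated differential equations if and only if $m=o(n^3)$. When $m$ is of order $n^3$ there is an explicit one-parameter family of limit laws, and when $m/n^3\to\infty$ the limit is Gaussian. We also prove that the differential equations give the number of bins of each load to within $O(\sqrt n)$, with a Gaussian tail bound, simultaneously for all loads and all $m$. Previously the equations were justified for $m=O(n^{4/3})$, and the largest load was bounded from above for $m=o(n\log n)$.
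\end{abstract}

\section{Introduction}

A diner who looks into two restaurants and enters the busier one makes popular restaurants more popular. So does a buyer who compares a few suppliers and orders from the one with the largest volume. Such rules produce \emph{unbalanced} allocations. A first question about them is how much the eventual winner receives.

Redlich \cite{Red} modeled these rules by the algorithm GREEDY, which gives each of $m$ balls to the fullest of $d$ bins sampled from $n$. She described the number of bins of each load by differential equations when $m=O(n^{4/3})$, and bounded the largest load from above when $dm=o(n\log n)$. She also asked for results on individual bins when $m$ is larger.

This paper sharpens both results and removes the upper limits on $m$, for every fixed $d\ge 2$. We show that the differential equations are accurate to $O(\sqrt n)$ bins forever (Theorem~\ref{counts}). We then find the asymptotic distribution of the largest load whenever $m,n\to\infty$ (Theorem~\ref{main}). Although the equations always describe the bulk of the bins, they predict the law of the largest load only while $m=o(n^3)$. At $m\asymp n^3$ that law passes from Gumbel to Gaussian through an explicit family $G_\sigma$. The proofs use two comparisons, one with independent bins and one with a pair of exactly solvable allocations.

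Section 2 gives definitions and earlier work. Section 3 counts the bins of each load. Section 4 analyzes the solvable allocations, and Section 5 applies them to the largest load under GREEDY. Section 6 lists some remaining questions.

\section{Definitions and background}

Throughout, $d\ge2$ is a fixed integer, and $C,c$ are positive constants depending only on $d$. We write $\Po(T)$ for a Poisson variable of mean $T$, $\pi_T(k)=e^{-T}T^k/k!$ for its probabilities, and $\Phi$ for the standard normal distribution function.

\begin{definition}
$\mathrm{GREEDY}(m,n,d)$ starts with $n$ empty bins. Each of $m$ balls in turn samples $d$ bins independently and uniformly and joins a fullest one, with ties broken uniformly at random. After $m$ balls, $N_{k,m}$ is the number of bins with load at least $k$, and $M_m$ is the largest load.
\end{definition}

Put $f(x)=1-(1-x)^d$ on $[0,1]$, extended by $f(x)=xd$ for $x<0$ and $f(x)=1$ for $x>1$. The difference quotient
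\[
\psi(x,y)=\int_0^1f'(sx+(1-s)y)\,ds
\]
is Lipschitz, takes values in $[0,d]$, and is nonincreasing in both variables.

We often let the balls arrive as a Poisson process of rate $n$, and then write $N_k(t)$ and $M(t)$ for the values at time $t$. The count $N_k$ increases at rate $n(f(N_{k-1}/n)-f(N_k/n))$. By symmetry, each bin of load $j$ gains a ball at rate $\psi(N_j/n,N_{j+1}/n)$.

\begin{definition}
The \emph{rank process} with rates $\nu_1,\dots,\nu_L$ has states $\lambda_1\ge\dots\ge\lambda_L\ge0$ and starts at zero. At rate $\nu_j$ it adds one to $\lambda_j$ and sorts the result. For $0<q<1$, $\mathrm{GEOMETRIC}(q,L)$ is the rank process with $\nu_j=q^{j-1}$.
\end{definition}

The sorted loads of GREEDY form the rank process with $\nu_j=n(f(j/n)-f((j-1)/n))$; compare \cite[Section 4]{Red}. Sorting preserves coordinatewise inequalities. Hence \emph{raising the rates of a rank process, or appending further ranks, stochastically increases $\lambda_1$}.

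The differential equations for GREEDY are
\begin{equation}\label{ode}
u_0\equiv1,\qquad u_k'=f(u_{k-1})-f(u_k),\quad u_k(0)=0\quad(k\ge1).
\end{equation}
The functions $z_k$ of \cite{Red} are $u_k-u_{k+1}$.

For the balanced rule, which chooses the emptiest sampled bin, the largest load is known to within an additive constant for all $m\ge n$ \cite{ABKU,BCSV}. Much less is known for GREEDY. Theorem 4 of \cite{Red} (see also \cite{Red2}) assumes $m=O(n^{4/3})$ and $k=O(n^{1/3})$. It approximates the number of bins of load $k$ by $nz_k(m/n)$, with error $O(\delta n)$ and failure probability $O(k\delta^{-1}e^{-n\delta^3})$. This is informative only for errors above $n^{2/3}$. Theorem 5 there bounds $M_m$ by $(2+\epsilon+o(1))\log n/\log\log n$ with probability $1-1/n$ when $m$ is proportional to $n$. Theorem 7 there gives an upper bound whenever $dm=o(n\log n)$; it also allows growing $d$, which we do not treat. We know of no earlier limit law for $M_m$.

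GEOMETRIC is a known Hall--Littlewood process. Van Peski \cite{VP} studied it and proved laws of large numbers and central limit theorems, as $q\to1$, for the number of parts of size at least $k$. Its Brownian analogue was studied by Flack, Le Doussal, Majumdar and Schehr \cite{FLMS}. They gave an integral formula for the joint density, identified the time scale on which the particles separate, and found Gaussian fluctuations beyond that scale. Their scale corresponds to our $m\asymp n^3$. We need the law of the top particle at and below it as well.

\section{Loads of individual bins}

We begin by showing that \eqref{ode} describes the entire history of GREEDY.

\begin{theorem}\label{counts}
For each $d\ge2$ there are $C,c>0$ such that, for all $n\ge1$ and $x\ge0$,
\[
\Pr\Big(\sup_{m\ge0,\ k\ge1}|N_{k,m}-nu_k(m/n)|>x\sqrt n\Big)\le Ce^{-cx^2}.
\]
The same bound holds for $\sup_{t\ge0,\,k\ge1}|N_k(t)-nu_k(t)|$.
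\end{theorem}

We will show that GREEDY strays from \eqref{ode} at most about twice as far as independent bins do, however long it runs. First we need some facts about the equations.

We repeatedly use the following \emph{comparison principle}. Let $F(x,y)$ be locally Lipschitz and nondecreasing in $x$. Suppose that $v_0\le\tilde v_0$ and that, for $k\ge1$,
\[
v_k'\le F(v_{k-1},v_k),\qquad \tilde v_k'\ge F(\tilde v_{k-1},\tilde v_k),\qquad v_k(0)\le\tilde v_k(0).
\]
Then $v_k\le\tilde v_k$ for all $k$. This follows by induction from the comparison theorem for a single equation. Since $1-u_1(t)=(1+(d-1)t)^{-1/(d-1)}$, it gives $1>u_1\ge u_2\ge\dots\ge0$.

Let $Y(t)$ start at $0$ and jump from $j$ to $j+1$ at rate $a_j(t)=\psi(u_j(t),u_{j+1}(t))$. Both $\Pr(Y(t)\ge k)$ and $u_k(t)$ solve the linear system $v_k'=a_{k-1}(v_{k-1}-v_k)$. Thus
\begin{equation}\label{Y}
\Pr(Y(t)\ge k)=u_k(t),\qquad \frac1{1+(d-1)t}=a_0(t)\le a_j(t)\le d.
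\end{equation}
Finally, let $\alpha=1/(4d)$ and $\varphi(v)=(1-(v/d)^{1/(d-1)})_+$ for $v\ge0$. Note that $|\varphi(v)-\varphi(v')|\le C|v-v'|^{1/d}$.

\begin{lemma}\label{regular}
(i) For $k\ge1$ and $t>0$,
\[
0\le u_k'(t)\le\frac2{1+t},\qquad (1-u_k(t))^{d-1}-(1-u_{k-1}(t))^{d-1}\le\frac1t .
\]
(ii) For $k\ge0$ and $t\ge1$, we have $|u_k(t)-\varphi(k/t)|\le Ct^{-\alpha}$.
\end{lemma}

\begin{proof}
(i) We use the scaling argument of B\'enilan and Crandall \cite{BC}. The functions $\bar u_k=1-u_k$ satisfy $\bar u_0=0$ and $\bar u_k'=\bar u_{k-1}^d-\bar u_k^d$. For $\theta\ge1$, the functions $\theta\bar u_k(\theta^{d-1}t)$ solve the same system with larger initial values, so they are at least $\bar u_k(t)$. Differentiating at $\theta=1$ gives $(d-1)tu_k'\le\bar u_k$. Both claims follow, because
\[
0\le \bar u_k(\bar u_k^{d-1}-\bar u_{k-1}^{d-1})\le\bar u_k^d-\bar u_{k-1}^d=u_k'\le1.
\]

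(ii) This is a discrete form of the Hopf--Lax formula. Let $h_k=t-u_1-\dots-u_k$, so that $h_0=t$ and $h_k'=f(h_{k-1}-h_k)$ for $k\ge1$. For $v\ge0$ let $f^*(v)=\max_{0\le x\le1}(f(x)-vx)$. The maximum is attained at $\varphi(v)$, and $(f^*)'=-\varphi$. For all $x\in[0,1]$ and $v\ge0$, comparison gives
\begin{equation}\label{hopf}
tf(x)-kx\ \le\ h_k(t)\ \le\ tf^*(v)+\E(\Po(vt)-k)_+ .
\end{equation}
Indeed, both inequalities hold at $k=0$ and at $t=0$. The left side solves the same equations as $h$. The right side solves $\tilde h_k'=f^*(v)+v(\tilde h_{k-1}-\tilde h_k)$, of which $h$ is a subsolution.

Optimizing over $x$ and taking $v=k/t$ yields $0\le h_k(t)-tf^*(k/t)\le\sqrt k$. Let $\ell=\lceil t^{3/4}\rceil$. Since $u_k$ is nonincreasing in $k$,
\[
u_k\ge\frac{h_k-h_{k+\ell}}\ell\ge\varphi\Big(\frac{k+\ell}t\Big)-\frac{\sqrt{k+\ell}}\ell,
\qquad
u_k\le\frac{h_{k-\ell}-h_k}\ell\le\varphi\Big(\frac{k-\ell}t\Big)+\frac{\sqrt k}\ell .
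\]
For $k<\ell$, replace the second bound by $u_k\le\varphi(0)$. This proves (ii) for $k\le\lceil dt\rceil$. Larger $k$ follow by monotonicity, since $\varphi$ vanishes on $[d,\infty)$.
\end{proof}

Take independent copies $Y_1,\dots,Y_n$ of $Y$, and put
\[
\tilde N_k(t)=\#\{i:Y_i(t)\ge k\},\qquad \Delta=\sup_{k,t}|\tilde N_k(t)-nu_k(t)|.
\]
Coupling an interacting system with independent copies of its limit is classical \cite{Szn}. Here the concavity of $f$ stops the error from growing with time.

\begin{lemma}\label{couple}
There is a coupling in which $\sup_{k,t}|N_k(t)-nu_k(t)|\le2\Delta+1$ almost surely.
\end{lemma}

\begin{proof}
The count $\tilde N_k$ increases at rate $(\tilde N_{k-1}-\tilde N_k)a_{k-1}(t)$. Let $N_k$ and $\tilde N_k$ jump together at the smaller of their two rates, and let the faster one jump alone at the remaining rate.

Fix an integer $D\ge0$. Consider a moment at which
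\[
|\tilde N_j-nu_j|\le D\quad\text{and}\quad|N_j-\tilde N_j|\le D\qquad\text{for all }j\ge0 .
\]
If $N_k=\tilde N_k+D$, then the rate of $N_k$ is at most
\[
nf\Big(\frac{\tilde N_{k-1}+D}n\Big)-nf\Big(\frac{\tilde N_k+D}n\Big)
=(\tilde N_{k-1}-\tilde N_k)\,\psi\Big(\frac{\tilde N_{k-1}+D}n,\frac{\tilde N_k+D}n\Big).
\]
The arguments of $\psi$ are at least $u_{k-1}$ and $u_k$, so this is at most the rate of $\tilde N_k$. Hence $N_k$ cannot jump alone. If $N_k=\tilde N_k-D$, the same calculation with $-D$ and reversed inequalities shows that $\tilde N_k$ cannot jump alone.

Thus, almost surely on $\{\Delta\le D\}$, the inequalities $|N_j-\tilde N_j|\le D$ never fail. The coupling does not depend on $D$, so we may take $D=\lceil\Delta\rceil$.
\end{proof}

\begin{lemma}\label{iid}
For all $x\ge0$, we have $\Pr(\Delta>x\sqrt n)\le Ce^{-cx^2}$.
\end{lemma}

\begin{proof}
Changing one $Y_i$ changes $\Delta$ by at most one. The bounded differences inequality \cite{McD} therefore gives $\Pr(\Delta>\E\Delta+x\sqrt n)\le e^{-2x^2}$, and it suffices to prove $\E\Delta\le C\sqrt n$.

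A \emph{bracket} $[A^-,A^+]$ is the set of events $A$ with $A^-\subseteq A\subseteq A^+$, and its size is $\Pr(A^+\setminus A^-)$. Suppose the events $\{Y(t)\ge k\}$ can be covered by $J(\epsilon)$ brackets of size at most $\epsilon$. The bracketing maximal inequality \cite[Theorem 2.14.2]{VW} then states that
\[
\E\Delta\le C\sqrt n\int_0^1\sqrt{1+\log J(\epsilon^2)}\,d\epsilon .
\]
So we only need $J(\epsilon)$ to be polynomial in $1/\epsilon$.

First we show that $V(t)=Y(t)/t$ settles down. The rate $a_j$ lies between $f'(u_j)$ and $f'(u_{j+1})$, and $f'(\varphi(v))=\min(v,d)$. By Lemma~\ref{regular}(ii), $a_j(t)=\min(j/t,d)+O(t^{-\alpha})$ uniformly in $j$ for $t\ge1$. Also $Y(t)$ is stochastically at most $\Po(dt)$, so $\E(V(t)-d)_+\le\sqrt{d/t}$. Hence $\E|a_{Y(t)}(t)-V(t)|\le Ct^{-\alpha}$.

Fix an integer $s\ge1$. For $t\ge s$, the process
\[
V(t)-V(s)-\int_s^t\frac{a_{Y(r)}(r)-V(r)}r\,dr
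\]
is a martingale with variance at most $d\int_s^\infty r^{-2}\,dr=d/s$. With Doob's inequality this gives $\E\sup_{t\ge s}|V(t)-V(s)|\le Cs^{-\alpha}$. Put $\eta=s^{-\alpha/2}$, and let $B$ be the event that this supremum exceeds $\eta$. Then $\Pr(B)\le C\eta$.

Now cover the events $\{Y(t)\ge k\}$ as follows.
\begin{itemize}
\item If $t<s$ and $k\le s^2$, use $[\{Y(i/s)\ge k\},\{Y((i+1)/s)\ge k\}]$ with $i=\lfloor st\rfloor$.
\item If $t<s$ and $k>s^2$, use $[\emptyset,\{Y(s)\ge s^2\}]$.
\item If $t\ge s$ and $k/t\le d+1$, put $i=\lfloor k/(t\eta)\rfloor$ and use
\[
[\{V(s)\ge(i+2)\eta\}\setminus B,\ \{V(s)\ge(i-1)\eta\}\cup B].
\]
\item If $t\ge s$ and $k/t>d+1$, use $[\emptyset,\{V(s)\ge d\}\cup B]$.
\end{itemize}
The first two kinds have size $O(1/s)$, by Lemma~\ref{regular}(i) and Markov's inequality. The last two have size $O(\eta^{1/d})$, by Lemma~\ref{regular}(ii). We have used $O(s^4)$ brackets of size $O(s^{-\alpha/(2d)})$, which is a polynomial bound.
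\end{proof}

\begin{proof}[Proof of Theorem~\ref{counts}]
Lemmas~\ref{couple} and~\ref{iid} prove the continuous-time statement. For the other we may assume $x\le\sqrt n$. Put $\delta=x/(2\sqrt n)$, and let $S(t)$ be the number of balls at time $t$. The processes $\exp(\pm\delta(S(t)-nt)-\delta^2nt)$ are supermartingales. So with probability at least $1-2e^{-n\delta^2}$,
\[
|S(t)-nt|\le\delta n(1+t)\qquad\text{for all }t .
\]
On this event, if ball $m$ arrives at time $t$, then Lemma~\ref{regular}(i) gives
\[
|u_k(m/n)-u_k(t)|\le2\Big|\log\frac{1+m/n}{1+t}\Big|\le4\delta .
\]
Since $N_{k,m}=N_k(t)$, the theorem follows after adjusting the constants.
\end{proof}

One consequence concerns equal loads. Section 5 of \cite{Red} bounds the probability of a tie by $O(1/\sqrt{\log n})$ when $m/(n^2\log n)\to\infty$, after excluding a constant fraction of the bins. We get a polynomial bound with no excluded bins.

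\begin{corollary}
For $m\ge1$ and $n\ge2$, two given bins have equal loads under $\mathrm{GREEDY}(m,n,d)$ with probability at most $(n/m)^{1/(d-1)}+C/\sqrt n$.
\end{corollary}

\begin{proof}
By symmetry the probability is at most $\E\max_k(N_{k,m}-N_{k+1,m})/n$. Lemma~\ref{regular}(i) gives $(u_k-u_{k+1})^{d-1}\le\bar u_{k+1}^{d-1}-\bar u_k^{d-1}\le1/t$. Now apply Theorem~\ref{counts}.
\end{proof}

\section{Geometric allocations}

An error of $\sqrt n$ bins is too coarse to locate the single largest bin. In this section we obtain that finer information for $\mathrm{GEOMETRIC}(q,L)$. Let $Q(k,\tau)$ be the probability that its largest load at time $\tau$ is at most $k$. Write $[j]=(1-q^j)/(1-q)$ and
\[
g(z)=z^{-k}e^{\tau z},\qquad
\Gamma_r=\prod_{1\le i\ne j\le r}\frac{z_i-z_j}{z_i-qz_j},\qquad
\chi_r(z)=\frac{z-q^r}{(z-q^L)(1-q^{1-r}z)} .
\]
Set $A_0=1$, and for $1\le r\le L$ set
\[
A_r(\rho)=\frac{[L][L-1]\cdots[L-r+1]}{r!}\oint_{|z_1|=\dots=|z_r|=\rho}\Gamma_r\prod_{i=1}^r\frac{g(z_i)\chi_r(z_i)}{g(q^{i-1})}\,\frac{dz_i}{2\pi\ii z_i}.
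\]

\begin{theorem}\label{exact}
For integers $k\ge0$, all $\tau\ge0$ and all $R>1$, we have $Q(k,\tau)=\sum_{r=0}^LA_r(R)$.
\end{theorem}

The method is the contour-integral form of the Bethe ansatz, as in \cite{TW,BCS}. The formula is also a close relative of Warnaar's summation of Hall--Littlewood polynomials with bounded largest part \cite{War}. We give a direct proof of the form we need.

\begin{proof}
For $\lambda\in\mathbb Z^L$, integrate over circles of a common radius $\rho\in(q^L,q^{L-1})$ to define
\[
I(\lambda,\tau)=\oint\prod_{i<j}\frac{z_j-z_i}{z_j-qz_i}\prod_{i=1}^L\frac{z_i^{\lambda_i-k}e^{\tau z_i}}{1-q^{1-L}z_i}\frac{dz_i}{2\pi\ii z_i},
\qquad
W(\lambda,\tau)=\frac{I(\lambda,\tau)}{\prod_{j=1}^Lq^{(j-1)(\lambda_j-k)}e^{\tau q^{j-1}}}.
\]
We first show that $W(0,\tau)=Q(k,\tau)$. With $e_j$ the $j$th unit vector, differentiation gives
\begin{equation}\label{back}
\partial_\tau W(\lambda,\tau)=\sum_{j=1}^Lq^{j-1}\big(W(\lambda+e_j,\tau)-W(\lambda,\tau)\big).
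\end{equation}
Suppose $\lambda_j=\lambda_{j+1}$. In $I(\lambda+e_{j+1},\tau)-qI(\lambda+e_j,\tau)$, the factor $z_{j+1}-qz_j$ cancels a denominator. What remains is antisymmetric in $z_j,z_{j+1}$ and integrates to zero. Hence $W(\lambda+e_{j+1},\tau)=W(\lambda+e_j,\tau)$. For sorted $\lambda$ we may therefore sort each $\lambda+e_j$ in \eqref{back}, which turns it into the backward equation of GEOMETRIC.

If $\lambda_1>k$, the integrand is analytic in $|z_1|\le\rho$, so $W(\lambda,\tau)=0$.

If all $\lambda_i\le k$ and $\tau=0$, the integrand is $O(|z_L|^{-2})$ at infinity. Its only pole in $z_L$ outside the circle is $\xi=q^{L-1}$. Integrating out $z_L$ produces the factor
\[
\xi^{\lambda_L-k}\prod_{i<L}\frac{1-z_i/\xi}{1-qz_i/\xi}.
\]
The result is $\xi^{\lambda_L-k}$ times the same integral with $L-1$ in place of $L$. Repeating this gives $W(\lambda,0)=1$. The backward equation on the finite set of sorted $\lambda\in\{0,\dots,k\}^L$, with zero values outside, has a unique solution. Thus $W(0,\tau)=Q(k,\tau)$.

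Next we symmetrize, using the identity \cite[III (1.4)]{Mac}
\[
\sum_{\omega\in S_L}\prod_{i<j}\frac{z_{\omega(i)}-qz_{\omega(j)}}{z_{\omega(i)}-z_{\omega(j)}}=[1][2]\cdots[L].
\]
The first product in $I$ equals $\Gamma_L\prod_{i<j}(z_i-qz_j)/(z_i-z_j)$. So $Q(k,\tau)=A_L(\rho)$.

It remains to enlarge the circles. We move them one at a time, keeping all ratios of radii below $1/q$, so that no pole of $\Gamma_r$ is met. This shows that $A_r(\rho)$ has a constant value $A_r^-$ on $(q^L,q^{r-1})$ and a constant value $A_r^+$ on $(q^{r-1},\infty)$. We claim that
\begin{equation}\label{cross}
A_r^-=A_r^++A_{r-1}^-\qquad(1\le r\le L),
\end{equation}
where $A_0^\pm=1$. Iterating \eqref{cross} from $r=L$ proves the theorem.

Move the circles from just inside $\xi=q^{r-1}$ to just outside it. Each of the $r$ variables crosses one simple pole, at $\xi$, and contributes an integral over the other $r-1$ variables. That integral carries the constant factor $g(\xi)(\xi-q^r)/(\xi-q^L)=g(q^{r-1})/[L-r+1]$. For each remaining variable $z$, its factor $\chi_r(z)$ becomes
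\[
\frac{(z-\xi)(\xi-z)}{(z-q\xi)(\xi-qz)}\,\chi_r(z)=\chi_{r-1}(z).
\]
This has no pole near $|z|=\xi$, so the remaining circles can all be given one radius in $(q^L,q^{r-2})$. Each of the $r$ contributions therefore equals $A_{r-1}^-/r$, which proves \eqref{cross}.
\end{proof}

The scaling limit of this series is the following function.

\begin{definition}\label{G}
For $\sigma>0$ and $x\in\mathbb R$, and with $w_i=1+\ii s_i$, let
\begin{multline*}
G_\sigma(x)=1+\sum_{r\ge1}\frac{(-1)^r}{r!\,\sigma^r}\prod_{j=0}^{r-1}e^{-j\sigma x-j^2\sigma^2/2}\\
\times\int_{\mathbb R^r}\prod_{i<j}\frac{(s_i-s_j)^2}{(s_i-s_j)^2+\sigma^2}\prod_{i=1}^r e^{w_i^2/2-xw_i}\,\frac{w_i+r\sigma}{w_i+(r-1)\sigma}\,\frac{ds_i}{2\pi}.
\end{multline*}
\end{definition}

We have $\int e^{w^2/2-xw}\,ds/2\pi=\Phi'(x)$. Integrating this in $x$ shows that the term $r=1$ equals $\Phi(x)-1-\Phi'(x)/\sigma$. For $r\ge2$, each ratio $(w_i+r\sigma)/(w_i+(r-1)\sigma)$ has modulus at most $2$. So the $r$th term has modulus at most $(2e^{x^2/2-x}/\sigma)^r/r!$, and at most $(2e^{-x}/\sigma)^r/r!$ if $x\ge0$. Hence $G_\sigma(x)$ is jointly continuous, and
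\begin{equation}\label{Glim}
\lim_{x\to\infty}G_\sigma(x)=1,\qquad\lim_{\sigma\to\infty}G_\sigma(x)=\Phi(x).
\end{equation}

\begin{lemma}\label{asym}
Let $q,L,k,\tau$ vary so that $q\to1$, $\tau\to\infty$ and $\limsup q^L<1$. Put $y=(k-\tau)/\sqrt\tau$ and $\hat\sigma=(1-q)\sqrt\tau$.

(i) If $y\to\infty$, $k/\tau\to1$, $y\hat\sigma\to0$ and $\pi_\tau(k)/(1-q)\to\Lambda<\infty$, then $Q(k,\tau)\to e^{-\Lambda}$.

(ii) If $y\to x\in\mathbb R$ and $\hat\sigma\to\sigma\in(0,\infty)$, then $Q(k,\tau)\to G_\sigma(x)$.
\end{lemma}

\begin{proof}
The hypotheses force $L\to\infty$. Rewrite the terms of Theorem~\ref{exact} as
\[
A_r(R)=\frac{(-1)^r}{r!}\prod_{j=0}^{r-1}\frac{g(1)}{g(q^j)}\oint q^{r(r-1)}\Gamma_r\prod_{i=1}^r\beta_{r,i}(z_i)\,\frac{g(z_i)}{(1-q)g(1)}\,\frac{dz_i}{2\pi\ii z_i},
\]
where
\[
\beta_{r,i}(z)=\frac{1-q^{L-i+1}}{z-q^L}\cdot\frac{z-q^r}{z-q^{r-1}},
\qquad
\Gamma_r=\prod_{i<j}\frac{|1-z_i/z_j|^2}{(1-q)^2+q|1-z_i/z_j|^2}
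\]
on the contour. For every $r\le L$ and $|\theta|\le\pi$,
\begin{equation}\label{dom}
0\le q^{r(r-1)}\Gamma_r\le1,\qquad|\beta_{r,i}|\le1+\frac{1-q}{R-1},\qquad|g(Re^{\ii\theta})|\le g(R)e^{-2\tau R\theta^2/\pi^2}.
\end{equation}
For fixed $i$, the first fraction in $\beta_{r,i}(z)$ tends to $1$ when $z\to1$, since $\limsup q^L<1$.

(i) Take $R=k/\tau$ and $z_i=Re^{\ii s_i/\sqrt k}$. Then $g(z_i)/g(R)\to e^{-s_i^2/2}$, and Stirling's formula gives $g(R)/g(1)\sim\sqrt{2\pi k}\,\pi_\tau(k)$. Since $(1-q)/(R-1)=\hat\sigma/y\to0$, we have $\beta_{r,i}\to1$. Since $\hat\sigma\to0$, we have $\Gamma_r\to1$ for distinct $s_i$. The function $g$ decreases on $(0,R]$, so $g(1)/g(q^j)\le1$. For fixed $j$, the logarithm of this ratio is $O(y\hat\sigma+\hat\sigma^2)\to0$.

By \eqref{dom} and dominated convergence, $A_r(R)\to(-\Lambda)^r/r!$. The same bounds give $|A_r(R)|\le K^r/r!$ with $K$ independent of $r$ and of the position in the sequence. So we may sum the limits.

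(ii) Take $R=e^{1/\sqrt\tau}$ and $z_i=e^{w_i/\sqrt\tau}$, with $w_i=1+\ii s_i$. Then
\[
\frac{g(z_i)}{g(1)}\to e^{w_i^2/2-xw_i},\qquad
\frac{g(1)}{g(q^j)}\to e^{-j\sigma x-j^2\sigma^2/2},\qquad
\beta_{r,i}(z_i)\to\frac{w_i+r\sigma}{w_i+(r-1)\sigma}.
\]
Also $\Gamma_r$ tends to the product over $i<j$ in Definition~\ref{G}, and $dz_i/((1-q)\ii z_i)=ds_i/\hat\sigma$. The minimum of $g$ on $(0,\infty)$ is at $k/\tau$, so $g(1)/g(q^j)\le g(1)/g(k/\tau)=O(1)$ uniformly in $j$. With \eqref{dom}, this again justifies taking the limit in each integral and in the sum.
\end{proof}

\section{The largest load}

We now return to GREEDY. In this section
\[
t=\frac mn,\qquad T=\frac{dm}n,\qquad p=1-\Big(1-\frac1n\Big)^d,\qquad\mu=mp .
\]
Thus $\mu$ is the expected number of balls that sample a given bin, and $0\le T-\mu=O(T/n)$. Every sequence $m=m(n)\to\infty$ has a subsequence in one of the three cases below.

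\begin{theorem}\label{main}
Fix $d\ge2$, and let $n\to\infty$ and $m=m(n)\to\infty$.

(a) We have
\[
\sup_{k\ge1}\big|\Pr(M_m<k)-e^{-nu_k(m/n)}\big|\to0
\]
if and only if $m=o(n^3)$.

(b) If $d(d-1)^2m/n^3\to\sigma^2$ with $0<\sigma<\infty$, then $\Pr(M_m\le\mu+x\sqrt\mu)\to G_\sigma(x)$ for all $x$. Moreover $G_\sigma$ is a continuous distribution function.

(c) If $m/n^3\to\infty$, then $\Pr(M_m\le\mu+x\sqrt\mu)\to\Phi(x)$ for all $x$.
\end{theorem}

Outside the window $m\asymp n\log n$, the answer in (a) can be written without the differential equations. Its constant changes across that window.

\begin{theorem}\label{explicit}
Fix $d\ge2$, and let $m,n\to\infty$. Then
\[
\sup_{k\ge T}\big|\Pr(M_m<k)-e^{-\kappa n\pi_T(k)}\big|\to0
\]
holds with $\kappa=1/d$ if $m=o(n\log n)$. It holds with $\kappa=1/(d-1)$ if $m/(n\log n)\to\infty$ and $m=o(n^3)$.
\end{theorem}

For large $m$, the idea is to trap GREEDY between two geometric allocations whose rates nearly match it at the top ranks. By Lemma~\ref{asym}, the limits do not depend on $L$, so the mismatch at lower ranks does no harm.

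For a constant $\gamma\ge d-1$, put $\epsilon=1$ if $\gamma=d-1$, and $\epsilon=1-(d-1)/\gamma$ otherwise. Since $(\log f')'(x)=-(d-1)/(1-x)$, we have, for $0\le x\le x+y\le\epsilon$,
\begin{equation}\label{slope}
f'(x+y)\le e^{-\gamma y}f'(x)\ \text{ if }\gamma=d-1,\qquad
f'(x+y)\ge e^{-\gamma y}f'(x)\ \text{ if }\gamma>d-1 .
\end{equation}
Let $Q_\gamma$ be the function $Q$ for $q=e^{-\gamma/n}$ and $L=\lfloor\epsilon n\rfloor$. Note that $q^L\to e^{-\gamma\epsilon}<1$.

\begin{lemma}\label{sandwich}
Let $m\ge n\to\infty$, fix $\gamma>d-1$, and put $\tau_\pm=\mu\pm n^{-1/4}\sqrt\mu$. Uniformly in $k\ge0$,
\[
Q_{d-1}(k,\tau_+)-o(1)\le\Pr(M_m\le k)\le Q_\gamma(k,\tau_-)+o(1).
\]
\end{lemma}

\begin{proof}
The rank rates of GREEDY are $\nu_j=n\int_0^{1/n}f'(x+(j-1)/n)\,dx$, and $\nu_1=np$. By \eqref{slope}, $\nu_j/\nu_1\le e^{-(d-1)(j-1)/n}$ for all $j\le n$, and $\nu_j/\nu_1\ge e^{-\gamma(j-1)/n}$ for $j\le\epsilon n$. Monotonicity in the rates gives
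\[
Q_{d-1}(k,\tau)\le\Pr\big(M(\tau/(np))\le k\big)\le Q_\gamma(k,\tau).
\]
The number of balls at time $\tau_\pm/(np)$ is Poisson with mean $m\pm\Theta(n^{1/4}\sqrt m)$. So ball $m$ arrives between these two times with probability $1-o(1)$.
\end{proof}

The same comparison applies to the differential equations. The explicit solutions used below are discrete Cole--Hopf transforms; one of this type appears in \cite[Theorem 1.1]{VP}.

\begin{lemma}\label{tail}
Let $k\ge1$ and $T=dt>0$ vary.

(i) If $k/T\to\infty$, then $u_k(t)\sim\pi_T(k)/d$.

(ii) If $T\to\infty$, $k/T\to1$ and $(k-T)/\sqrt T\to\infty$, then $u_k(t)\sim\pi_T(k)/(d-1)$.

(iii) As $T\to\infty$, we have $u_{\lceil T\rceil}(t)=O(T^{-1/2})$.
\end{lemma}

\begin{proof}
(i) The functions $\tilde h_k=-d^{-1}\log\Pr(\Po(dt)\le k)$ satisfy $\tilde h_0=t$, $\tilde h_k(0)=0$ and
\[
\tilde h_k'=1-e^{-d(\tilde h_{k-1}-\tilde h_k)}\le f(\tilde h_{k-1}-\tilde h_k).
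\]
So $\tilde h_k\le h_k$. Together with \eqref{hopf} at $v=d$, this gives
\[
\Pr(\Po(T)>k)\le d\,h_k(t)\le\E(\Po(T)-k)_+\qquad(k\ge0).
\]
Since $\pi_T(j+1)/\pi_T(j)\le T/k\to0$ for $j\ge k$, we get $d\,h_{k-1}\sim\pi_T(k)$ and $h_k=o(\pi_T(k))$. Now use $u_k=h_{k-1}-h_k$.

(ii) and (iii). For $\gamma,\epsilon$ as above and $k\in\mathbb Z$, let
\[
Z_k(t)=\E e^{-\gamma\epsilon(\Po(dt)-k)_+},\qquad v_k=\gamma^{-1}\log(Z_k/Z_{k-1})\in[0,\epsilon].
\]
Then $Z_k'=d(Z_{k-1}-Z_k)$. It follows that $v_k'=\tilde f(v_{k-1})-\tilde f(v_k)$, where $\tilde f(x)=(d/\gamma)(1-e^{-\gamma x})$. Also $v_0\equiv\epsilon$ and $v_k(0)=0$ for $k\ge1$, so comparison shows that $v_k$ is nonincreasing in $k$. By \eqref{slope} at $x=0$ and another comparison,
\[
u_k\le v_k\ \text{ if }\gamma=d-1,\qquad u_k\ge v_k\ \text{ if }\gamma>d-1 .
\]
Now $\Pr(\Po(T)<k)\le Z_{k-1}\le1$, and
\[
Z_k-Z_{k-1}=(1-e^{-\gamma\epsilon})\sum_{j\ge0}e^{-\gamma\epsilon j}\pi_T(k+j).
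\]
For $k\ge T$ this is at most $\pi_T(k)$, which proves (iii). Under the hypotheses of (ii) it is asymptotic to $\pi_T(k)$, and $Z_{k-1}\to1$. Thus $v_k\sim\pi_T(k)/\gamma$. Letting $\gamma\downarrow d-1$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{explicit}]
We treat the ranges of $m$ in increasing order. By passing to subsequences, the first two ranges give the ``if'' part of (a).

\medskip\noindent\emph{The range $m=O(n\log n)$.}
Here $t\le\log^2m$ for large $n$. Let $\eta=m^{-1/4}$, and let $\theta$ be either of $1\pm m^{-1/3}$. Run continuous-time GREEDY at speed $\theta$. At time $s\le t$, a bin of load $j$ then has rate $\theta\psi(N_j(\theta s)/n,N_{j+1}(\theta s)/n)$.

By Theorem~\ref{counts} and Lemma~\ref{regular}(i), with probability $1-o(1)$ this rate is $a_j(s)+O(n^{-1/3}+m^{-1/3})$ for all $j$ and $s$. We have $n\ge m/\log^2m$, and $a_j(s)\ge1/(d\log^2m)$ by \eqref{Y}. So on this event the rate lies between $(1-\eta)a_j(s)$ and $(1+\eta)a_j(s)$.

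Give each bin an independent unit-intensity Poisson point process on $[0,\infty)^2$. Let the bin gain a ball at a point $(s,h)$ when $h$ is below its current rate. Use the same points to drive birth processes $Y_i^\pm$ with rates $(1\pm\eta)a_j(s)$. For each sign these are independent over $i$. On the event above, the load of bin $i$ stays between $Y_i^-$ and $Y_i^+$: when two of these processes are equal, each jump of the slower is also a jump of the faster.

On $[0,t]$, the joint density of the first $k$ jump times of $Y_i^\pm$ differs from that for $Y$ by a factor $(1\pm\eta)^ke^{O(\eta t)}$. This factor is $1+o(1)$ uniformly for $k\le K=\lceil\log^3m\rceil$. Hence, uniformly for such $k$,
\[
\Pr(M(\theta t)<k)=\big(1-(1+o(1))u_k(t)\big)^n+o(1)=e^{-nu_k(t)}+o(1).
\]
The first jump of $Y$ has rate at most $1$ and later jumps have rate at most $d$. So $nu_K(t)\le m\Pr(\Po(T)\ge K-1)\to0$, and the estimate extends to $k>K$ by monotonicity. Ball $m$ arrives between the times $(1\pm m^{-1/3})t$ with probability $1-o(1)$. This proves the convergence in (a) for this range.

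Suppose further that $T=o(\log n)$. Choose $\omega\to\infty$ with $T\omega\log\omega=o(\log n)$. Lemma~\ref{tail}(i) gives the first case of Theorem~\ref{explicit} uniformly for $k\ge\omega T$. If $[T,\omega T)$ contains an integer, then $k_0=\lceil\omega T\rceil\le2\omega T$, and
\[
\pi_T(k_0)\ge e^{-T}(T/k_0)^{k_0}=n^{-o(1)}.
\]
Both functions in Theorem~\ref{explicit} are then $o(1)$ at $k_0$, and hence on $[T,k_0]$.

\medskip\noindent\emph{The range $m/(n\log n)\to\infty$, $m=o(n^3)$.}
For $k\ge T$ put $\Lambda_k=n\pi_T(k)/(d-1)$. This sequence decreases to zero from a first value of order $n/\sqrt T\to\infty$. Fix $\Lambda\in(0,\infty)$, and let $k=k(\Lambda)$ be the least $k\ge T$ with $\Lambda_k\le\Lambda$. Stirling's formula gives
\begin{equation}\label{stirling}
\pi_T(k)\sim(2\pi k)^{-1/2}\exp\big(-k\log(k/T)+k-T\big).
\end{equation}
Since $T/\log n\to\infty$, it follows that $k/T\to1$. Hence $\Lambda_k/\Lambda_{k-1}=T/k\to1$, and so $\Lambda_k\to\Lambda$. By \eqref{stirling} again, $y=(k-T)/\sqrt T$ satisfies $y^2\sim2\log(n/\sqrt T)$. In particular,
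\[
y\to\infty,\qquad y\sqrt T/n\to0,\qquad yn^{-1/4}\to0 .
\]
Therefore $\tau_\pm-T=O(T/n+n^{-1/4}\sqrt T)=o(\sqrt T/y)$, and
\[
\log\frac{\pi_{\tau_\pm}(k)}{\pi_T(k)}=\frac{(k-T)(\tau_\pm-T)}T+O\Big(\frac{(\tau_\pm-T)^2}T\Big)\to0 .
\]
Also $\pi_{\tau_\pm}(k-1)\sim\pi_{\tau_\pm}(k)$. Lemma~\ref{asym}(i) now gives $Q_\gamma(k-1,\tau_\pm)\to e^{-\Lambda(d-1)/\gamma}$ for each $\gamma\ge d-1$. Letting $\gamma\downarrow d-1$ in Lemma~\ref{sandwich}, we obtain $\Pr(M_m<k)\to e^{-\Lambda}$. By Lemma~\ref{tail}(ii), also $nu_k(t)\to\Lambda$.

The three functions $\Pr(M_m<k)$, $e^{-nu_k(t)}$ and $e^{-\Lambda_k}$ are nondecreasing in $k$, take values in $[0,1]$, and tend to $e^{-\Lambda}$ at $k(\Lambda)$. Taking $e^{-\Lambda}=1/J,\dots,(J-1)/J$ shows that they differ by at most $1/J+o(1)$ wherever they are defined. As $J$ is arbitrary, this proves the convergence in (a) and the second case of Theorem~\ref{explicit}.

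\medskip\noindent\emph{The range $m\asymp n^3$.}
Assume the hypothesis of (b), so that $(d-1)\sqrt\mu/n\to\sigma$. Let $k=\lfloor\mu+x\sqrt\mu\rfloor$. Lemma~\ref{asym}(ii) gives $Q_\gamma(k,\tau_\pm)\to G_{\sigma\gamma/(d-1)}(x)$. The convergence in (b) follows from Lemma~\ref{sandwich} and continuity in $\sigma$.

Each ball that samples the bin currently ranked first increases the largest load. So $M_m$ is at least a binomial variable with parameters $m$ and $p$. Whenever $\mu\to\infty$, this gives
\begin{equation}\label{binom}
\limsup\Pr(M_m\le\mu+x\sqrt\mu)\le\Phi(x).
\end{equation}
In particular $0\le G_\sigma\le\Phi$. The function $G_\sigma$ is also continuous, nondecreasing as a limit of nondecreasing functions, and tends to $1$ by \eqref{Glim}. It is therefore a distribution function.

\medskip\noindent\emph{The range $m/n^3\to\infty$.}
Fix $\sigma>0$, and take $q=e^{-\sigma/\sqrt\mu}$ and $L=\lceil\sqrt\mu\rceil$. Eventually $q\ge e^{-(d-1)/n}$ and $L\ge n$, so the corresponding $Q$ is at most $Q_{d-1}$. Also $q^L\to e^{-\sigma}<1$. Lemmas~\ref{sandwich} and~\ref{asym}(ii) give
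\[
\liminf\Pr(M_m\le\mu+x\sqrt\mu)\ge G_\sigma(x).
\]
Let $\sigma\to\infty$ and use \eqref{Glim} and \eqref{binom}. This proves (c).

\medskip\noindent\emph{The ``only if'' part of (a).}
Suppose that $m/n^3$ is bounded away from zero along a subsequence. Fix $x\ge1$ and put $k=\lfloor\mu-x\sqrt\mu\rfloor$. By Lemmas~\ref{regular}(i) and~\ref{tail}(iii),
\[
u_k\le1-(1-u_k)^{d-1}\le d\,u_{\lceil T\rceil}+\frac{\lceil T\rceil-k}t=O\Big(\frac1n+\frac x{\sqrt T}\Big).
\]
So for large $n$ we have $e^{-nu_k}\ge e^{-C'x}$, with $C'$ independent of $x$. On the other hand, \eqref{binom} gives $\limsup\Pr(M_m<k)\le\Phi(-x)$. For large $x$ this is less than $e^{-C'x}$, so the supremum in (a) does not tend to zero.
\end{proof}

We record two special cases. The first is the setting of \cite[Theorem 5]{Red}.

\begin{corollary}
Fix $d\ge2$ and let $n\to\infty$.

(i) If $m=\Theta(n)$, let $k_n$ be the largest $k$ with $n\pi_T(k)\ge k^{-1/2}$. Then $k_n\sim\log n/\log\log n$, and $M_m\in\{k_n-1,k_n\}$ with probability $1-o(1)$.

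(ii) If $m/(n\log^3n)\to\infty$ and $m=o(n^3)$, then for all $x$,
\[
\Pr\Big(M_m\le T+\sqrt T\Big(y_n+\frac x{y_n}\Big)\Big)\to e^{-e^{-x}},
\qquad\text{where } y_n=\sqrt{\log\frac{n^3}{2\pi d(d-1)^2m}}\,.
\]
\end{corollary}

\begin{proof}
(i) Stirling's formula gives the size of $k_n$. We have $n\pi_T(k_n+1)\to0$ and $n\pi_T(k_n-1)\ge\sqrt{k_n}/T\to\infty$. Apply Theorem~\ref{explicit}.

(ii) Here $y_n\to\infty$ and $y_n^3=o(\sqrt T)$. For $k=T+\sqrt T(y_n+x/y_n)+O(1)$, formula \eqref{stirling} gives $n\pi_T(k)/(d-1)\to e^{-x}$. Apply Theorem~\ref{explicit}.
\end{proof}

\section{Conclusion}

For fixed $d$, the differential equations of GREEDY remain accurate for every number of balls, and the asymptotic law of the largest load is now known in every range. The two descriptions separate at $m\asymp n^3$. At that scale, the difference between the numbers of balls expected at the first and second ranks becomes comparable to the random fluctuation of one bin.

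Several questions remain. Our limit theorems for the largest load come with no rate of convergence, and we have not allowed $d$ to grow with $n$. In the window $m\asymp n\log n$ the law is given by Theorem~\ref{main}(a), but we have no closed form for the constant that replaces $1/d$ and $1/(d-1)$. It would also be interesting to find the joint law of the several largest loads when $m\asymp n^3$.

\end{document}
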